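# A Test of Portfolio Efficiency in Any Dimension with Dependent Returns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chernov, Kelly, Malamud and Schwab (2025) obtain a normal limit for a ridge-regularized Gibbons-Ross-Shanken statistic. They assume that residuals are bounded linear transformations of i.i.d. shocks and that the number of assets is proportional to the sample size. We extend their theorem to serially dependent, heteroskedastic and skewed residuals, with any covariance matrix and any number of assets. In this class the original statistic can reject a true model with probability tending to one, so we use a leave-two-blocks-out version. We bound its size error uniformly over the dimension, and allow the ridge penalty to be selected from a growing grid. Under the original assumptions, the two statistics are asymptotically equivalent under the null and have the same local power.

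Keywords: efficient portfolio, alpha test, ridge regularization, serial dependence, randomization

JEL: C12, C55, C58, G12

## 1 Introduction

A factor model is usually judged by whether the intercepts of test assets on the factors are jointly zero, following Gibbons, Ross and Shanken (1989) (GRS). Hansen and Richard (1987) give a reason to use very many managed portfolios in this exercise. Chernov, Kelly, Malamud and Schwab (2025) (CKMS) make this feasible. They add a ridge penalty to the residual covariance matrix and show that the recentered and rescaled GRS statistic is asymptotically standard normal.

Their theorem requires residuals to be independent over time and linear in a vector of i.i.d. shocks. The covariance spectrum must be bounded and convergent, the number of assets $P$ must be proportional to the sample size $T$, and the penalty must be fixed. These conditions exclude autocorrelation, volatility clustering, common volatility shocks and pervasive residual factors. The restrictions matter: we give an example with i.i.d. sub-Gaussian residual vectors and identity covariance in which the size of the CKMS test tends to one.

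We remove all of these conditions by modifying the statistic. We estimate alphas in short blocks of time, multiply the estimates from each pair of distinct blocks, and weight the product by a ridge inverse computed from the remaining blocks. Critical values come from flipping the signs of the block alphas.

Our main result, Theorem 3, is a finite-sample bound on the size error that does not involve $P$. The assumptions are second and fourth moment bounds on portfolio residuals, mixing over time, and a lower bound on the penalty. Residuals need not be symmetric, and the statistic may be maximized over a growing set of penalties. When an effective number of assets is large, the statistic at each penalty is approximately standard normal.

The modification has no asymptotic cost in the CKMS model. There, the difference between the two statistics vanishes in probability under the null (Theorem 4), and their local power functions coincide (Corollary 6).

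The main difficulty is that each block affects the statistic both through its alpha and through the weight matrices of all other pairs. When $P$ is comparable to $T$, the two effects have the same order, and skewness makes them dependent. Their interaction is too large to be discarded in the usual replacement argument. We control it by splitting a Hoeffding decomposition into low and high degrees (Lemma B.1).

The closest earlier work, besides CKMS, is Zhao and Zhuang (2026). They keep the CKMS assumptions and combine a fixed number of penalties by the Cauchy rule, whose size they justify as the nominal level tends to zero. They list serial dependence and growing grids as questions for further study, and Theorem 3 covers both. These papers build on the regularized Hotelling tests of Chen, Paul, Prentice and Wang (2011), Li, Aue and Paul (2020), and Li, Aue, Paul, Peng and Wang (2020). The last of these also combines several penalties.

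Feng, Zhou and Wang (2026) allow pervasive eigenvalues for i.i.d. elliptical data in proportional dimensions. Their spatial-sign test tolerates heavier tails than ours but relies on symmetry, as do the procedures of Gungor and Luger (2013) and Boot and Ligtenberg (2023). Ma, Feng, Wang and Bao (2024) allow serial dependence for sum and maximum statistics. Wang and Xu (2022) justify sign flips under arbitrary covariances for a quadratic statistic with no estimated weight matrix.

Several ingredients are borrowed. Deleting diagonal terms follows Chen and Qin (2010), and Park and Ayyala (2013) use leave-pair-out diagonal weights. Short-window regressions appear in Lewellen and Nagel (2006), and sign flips of group estimates in Canay, Romano and Shaikh (2017). Li, Pan and Zhou (2026) use Lindeberg's method to compare the unregularized Hotelling statistic with an entrywise symmetrized version. Lemma A.1 uses the small-ball method of Koltchinskii and Mendelson (2015).

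## 2 The Test Statistic

### 2.1 The Setup

Excess returns $R_t\in\mathbb R^P$ and traded factors $f_t\in\mathbb R^L$ satisfy

$$R_t=\alpha+Bf_t+\varepsilon_t,\qquad t=1,\dots,T.\tag{1}$$

We test $\alpha=0$. As in GRS, all probabilities are conditional on the factor path. We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ for the Euclidean, operator, Frobenius and $L^p$ norms.

Choose a block length $\ell\ge L+2$ and a gap $g\ge0$. Form $n=\lfloor T/(\ell+g)\rfloor$ blocks of $\ell$ consecutive dates, discarding $g$ dates after each. The loadings $B$ may differ across blocks. Let $R_{[i]}$ and $\varepsilon_{[i]}$ be the $\ell\times P$ matrices of returns and residuals in block $i$.

**Assumption 1** *We have $E[\varepsilon_t]=0$. There are a nonzero matrix $\Sigma\succeq0$ and $\kappa\ge1$ such that, for every block $i$ and unit vector $w\in\mathbb R^\ell$, the vector $x=\varepsilon_{[i]}'w$ satisfies*

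$$u'\Sigma u\le\|u'x\|_2^2\le\|u'x\|_4^2\le\kappa\,u'\Sigma u\qquad\text{for all }u.$$

The lower bound holds for serially uncorrelated residuals with $\mathrm{Cov}(\varepsilon_t)\succeq\Sigma$. It also holds for stationary residuals with spectral density at least $\Sigma/2\pi$. The upper bound follows, with $\kappa=\kappa_0\ell$, from the one-period condition $\|u'\varepsilon_t\|_4^2\le\kappa_0u'\Sigma u$.

We measure serial dependence by the mixing coefficient $\beta(g)$. It is the supremum over $t$ of the total variation distance between the joint law of $(\varepsilon_s)_{s\le t}$ and $(\varepsilon_s)_{s>t+g}$ and the product of their laws.

For $z>0$, define

$$\Sigma_z=\Sigma(\Sigma+zI)^{-1},\quad d_1(z)=\operatorname{tr}\Sigma_z,\quad d_2(z)=\operatorname{tr}\Sigma_z^2,\quad r(z)=d_2(z)/\|\Sigma_z\|^2.$$

The number $r(z)\ge1$ is the effective number of assets at penalty $z$. Let $\mathcal Z$ be a finite, nonrandom set of penalties.

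**Assumption 2** *For some $\Lambda\ge1$, every $z\in\mathcal Z$ satisfies $d_1(\Lambda z)\le n/(5\kappa)^5$ and $z\ge e^{-\Lambda}\|\Sigma\|$.*

This is only a lower bound on the penalty. Since $d_1(\Lambda z)\le\operatorname{tr}\Sigma/(\Lambda z)$, it holds for every $P$ and $\Sigma$ when

$$z\ge\operatorname{tr}\Sigma/T,\qquad \Lambda=\max\{2(5\kappa)^5(\ell+g),\ \log T\}.\tag{2}$$

Smaller penalties are allowed when the spectrum decays quickly.

### 2.2 The CKMS Statistic

Let $\bar\alpha$ and $\hat\Sigma$ be the full-sample least-squares intercept and residual covariance matrix, with divisor $T$. Let $\hat\theta^2$ be the sample squared Sharpe ratio of the factors. With $c=\lim P/T$, CKMS define

$$\hat W(z)=\frac{\bar\alpha'(zI+\hat\Sigma)^{-1}\bar\alpha}{1+\hat\theta^2},\qquad \frac1{1+\hat\xi(z)}=1-c+\frac{cz}{P}\operatorname{tr}(zI+\hat\Sigma)^{-1},$$

$$\hat\Delta=2(\hat\xi+z\hat\xi')(1+\hat\xi)^2,\qquad \hat Z(z)=T^{1/2}(\hat W-\hat\xi)/\hat\Delta^{1/2}.$$

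We call the following set of conditions the *benchmark model*.

- The loadings are constant and $\varepsilon_t=\Sigma^{1/2}u_t$. The entries $u_{p,t}$ are i.i.d. with mean zero, variance one and finite fourth moment.
- We have $T^{1/2}(P/T-c)\to0$ with $c\in(0,\infty)$.
- The norm $\|\Sigma\|$ is bounded. The eigenvalue distribution of $\Sigma$ is within Wasserstein distance $o(P^{-1/2})$ of a fixed law with compact support in $(0,\infty)$.
- The factors are bounded and fixed in number. Their sample mean and covariance converge, the latter to a nonsingular matrix.

The last item is the design condition in Li, Aue and Paul (2020), on which the CKMS proof rests.

**Theorem 1 (CKMS, Theorems 5 and C.1)** *In the benchmark model with $\alpha=0$ and fixed $z>0$, $\hat Z(z)\to N(0,1)$ in distribution. Moreover, $\hat\xi$ and $\hat\Delta$ converge in probability to constants $\xi$ and $\Delta>0$.*

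A single common volatility shock overturns this conclusion.

**Proposition 2** *Keep the benchmark factors and dimensions, and let $\alpha=0$. Let $\varepsilon_t=(x_t,\,2^{-1/2}(1+x_t)y_t')'$, where the $x_t$ are uniform signs, the $y_t$ are $N(0,I_{P-1})$, and all are independent. Then Assumption 1 holds with $\Sigma=I$ and $\kappa=4$, and $\beta(0)=0$. Nevertheless, $\hat Z(z)\to+\infty$ in probability for every $z>0$.*

See Appendix D. An extension of Theorem 1 to Assumption 1 therefore has to change the statistic.

### 2.3 The General Case

Let $q_i\in\mathbb R^\ell$ be the residual from regressing the vector of ones on the factors in block $i$. Put

$$\omega_i=|q_i|^2\le\ell,\qquad\omega=\sum_i\omega_i,\qquad a_i=R_{[i]}'q_i=\omega_i\alpha+\varepsilon_{[i]}'q_i.$$

Thus $a_i$ is $\omega_i$ times the block's estimated alpha. Let $S_i$ be the residual cross-product matrix from regressing $R_{[i]}$ on a constant and the factors. It depends on neither $\alpha$ nor $B$. For a set $J$ of blocks, define

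$$G_J(z)=\Big(TzI+\sum_{k\notin J}S_k\Big)^{-1},\qquad K_{ij}(z)=a_i'G_{ij}(z)a_j\quad(i\ne j),\qquad K_{ii}(z)=0,$$

where $G_{ij}=G_{\{i,j\}}$. For a sign vector $s\in\{-1,1\}^n$, set

$$Z(z,s)=\frac{s'K(z)s}{\sqrt2\,\|K(z)\|_F},\qquad Z^*(s)=\max_{z\in\mathcal Z}Z(z,s),\tag{3}$$

with $0/0=0$. Our statistic at penalty $z$ is $Z(z)=Z(z,\mathbf 1)$. The p-value that accounts for selecting the best penalty is

$$\hat p=2^{-n}\,\#\{s:\ Z^*(s)\ge Z^*(\mathbf 1)\}.$$

Our bounds depend on the model and the tuning choices through

$$M=\max\{\ell+g,\ \kappa,\ \Lambda,\ |\mathcal Z|,\ n/\omega\}.$$

The ratio $n/\omega$ is large only if the factors nearly span a constant in most blocks.

**Theorem 3** *There are absolute constants $C,\gamma>0$ such that the following holds under Assumptions 1 and 2 when $\alpha=0$.*

*(i) The p-value satisfies*

$$\sup_{0\le a\le1}\big|\mathrm{Prob}(\hat p\le a)-a\big|\le M^Cn^{-\gamma}+n\beta(g).$$

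*(ii) For every $z\in\mathcal Z$, with $\Phi$ the standard normal distribution function,*

$$\sup_x\big|\mathrm{Prob}(Z(z)\le x)-\Phi(x)\big|\le M^C\big(n^{-\gamma}+r(z)^{-1/4}\big)+n\beta(g).$$

See Appendix B.

For example, suppose that $\beta(g)$ decays geometrically, and take $g=\lceil\log^2T\rceil$ and $\ell=\lceil\log^3T\rceil$. Use penalties satisfying (2). If $\kappa$, $|\mathcal Z|$ and $n/\omega$ are at most $T^{o(1)}$, the test has asymptotically exact size at every level, uniformly over all $P$ and $\Sigma$. Small polynomial growth of $M$ is also allowed.

Part (ii) permits pervasive residual factors, because $4r(z)$ is at least the number of eigenvalues of $\Sigma$ above $z$. Part (i) has no condition on $r(z)$, so it also covers small cross-sections.

The next result shows that $Z(z)$ extends the CKMS statistic itself.

**Theorem 4** *Consider the benchmark model with $\alpha=0$ and fixed $z>0$. Suppose that*

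$$\ell\to\infty,\qquad\ell=T^{o(1)},\qquad g/\ell\to0,\qquad\omega(1+\hat\theta^2)/T\to1.\tag{4}$$

*Then $Z(z)-\hat Z(z)\to0$ in probability.*

See Appendix D. Given the other three conditions in (4), the last holds in probability for stationary ergodic factors. Indeed, the identically distributed variables $\omega_i/\ell\in[0,1]$ then converge in probability to the limit of $1/(1+\hat\theta^2)$.

### 2.4 An Economic Interpretation

The numerator of $Z(z)$ equals $\sum_i\pi_i'a_i$, where $\pi_i=\sum_{j\ne i}G_{ij}a_j$. The vector $\pi_i$ is a ridge Markowitz portfolio of alphas built without block $i$, and $\pi_i'a_i$ is its factor-hedged payoff in that block. The test therefore asks whether a cross-validated alpha strategy earns a significant return. CKMS use a related leave-one-out payoff to choose the penalty. Here the payoff is the test statistic, and $\hat p$ corrects for that choice.

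## 3 Power of the Test

### 3.1 General Alternatives

Let $K^0$ be the matrix $K$ computed with $\alpha=0$. Taking expectations as if the blocks were independent, define

$$\sigma(z)^2=2E\|K^0(z)\|_F^2,\qquad\mu(z)=\frac{\omega^2E[\alpha'G_\emptyset(z)\alpha]}{\sigma(z)},\qquad\nu(z)=\frac{n\,\alpha'(\Sigma+zI)^{-1}\alpha}{d_2(z)^{1/2}}.$$

**Theorem 5** *Under Assumptions 1 and 2, the following holds with absolute constants $C,\gamma>0$.*

*(i) If $z\in\mathcal Z$ and $\nu(z)\le M$, then*

$$\sup_x\big|\mathrm{Prob}(Z(z)\le x)-\Phi(x-\mu(z))\big|\le M^C\big(n^{-\gamma}+r(z)^{-1/8}\big)+n\beta(g).$$

*(ii) For every $\alpha\neq0$,*

$$E[\hat p]\le\frac{M^C}{\min\{n,\ \max_{z\in\mathcal Z}\nu(z)\}}+n\beta(g).$$

See Appendix C. By (ii), a large signal at any one penalty in the grid suffices for rejection. The researcher need not know which penalty that is.

### 3.2 Asymptotic Power in the Benchmark Model

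CKMS consider $\alpha=T^{-1/4}P^{-1/2}\Omega_\alpha^{1/2}\gamma_\alpha$. Here $\gamma_\alpha$ is independent of the residuals and has i.i.d. standardized entries with finite fourth moment. They assume that $P^{-1}\operatorname{tr}(\Omega_\alpha(zI+\Sigma)^{-1})$ converges for each $z>0$. Their Theorems 6 and 7 state that

$$\frac{T^{1/2}\alpha'(zI+\hat\Sigma)^{-1}\alpha}{1+\hat\theta^2}\to\mathcal H\ \text{ in probability},\qquad\hat Z(z)\to N(\mathcal H/\Delta^{1/2},1),\tag{5}$$

for a constant $\mathcal H$.

**Corollary 6** *In the benchmark model with these alternatives, suppose that $\|\Omega_\alpha\|$ is bounded and (4) holds. Then $Z(z)\to N(\mathcal H/\Delta^{1/2},1)$ in distribution.*

See Appendix D.

## 4 Conclusion

After two blocks are left out of each weight matrix, the ridge GRS test remains valid without independent shocks, a bounded spectrum, proportional dimensions or a preselected penalty. It keeps the CKMS power in the CKMS model.

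Two limitations remain. Residuals must have mean zero given the whole factor path. Also, our exponents are small and have not been optimized. The bounds establish uniform validity, but they do not certify accuracy at a particular sample size, and we report no simulations.

## A Proofs of Auxiliary Results

By induction from the definition of $\beta(g)$, the joint law of the blocks is within total variation distance $n\beta(g)$ of the product of its marginals (see Yu, 1994). Assumption 1 concerns only these marginals. We therefore take the blocks to be independent in Appendices A–C. In Appendices A and B, $\alpha=0$.

We write $x\lesssim y$ for $x\le M^Cy$, where $C$ is an absolute constant that may change from line to line. We may assume $n\ge M^{C_0}$ for a large absolute $C_0$, since otherwise Theorems 3 and 5 are trivial. Note that $n\le T\le2Mn$.

Write $S_i=Y_i'Y_i$. The matrix $Y_i$ has between $1$ and $\ell$ rows, each of the form $w'\varepsilon_{[i]}$ with $|w|=1$. Set $|A|_\Sigma=\|\Sigma^{1/2}A\Sigma^{1/2}\|_F$. Let $x$ and $x^*$ be independent, each distributed as some $a_i$ or as a row of some $Y_i$. For nonrandom matrices $H\succeq0$ and $A$,

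$$\|x'Hx\|_2\lesssim\operatorname{tr}(\Sigma H),\qquad\|x'Ax^*\|_4\lesssim|A|_\Sigma.\tag{A.1}$$

The first bound follows by diagonalizing $H$ and applying Minkowski's inequality. For the second, condition on $x^*$ and apply the first with $H=A'\Sigma A$.

**Lemma A.1** *For $z\in\mathcal Z$ and $|J|\le8$, the variable $n\|(\Sigma+zI)^{1/2}G_J(\Sigma+zI)^{1/2}\|$ has $L^{16}$ norm $\lesssim1$.*

**Proof of Lemma A.1.** Let $x_i$ be the first row of $Y_i$. Put $\mathcal U=\{u:u'\Sigma u=1,\ \Lambda z|u|^2\le1\}$, $\phi(x)=|x|\wedge1$ and $p_0=1/(6\kappa^2)$. For $u\in\mathcal U$, the Paley–Zygmund inequality gives $\mathrm{Prob}((u'x_i)^2\ge1/2)\ge1/(4\kappa^2)$. Hence $E\phi(u'x_i)\ge p_0$.

On $\mathcal U$ we have $u'(\Sigma+\Lambda zI)u\le2$. Symmetrization and contraction, with independent signs $s_i$, give

$$E\sup_{\mathcal U}\sum_i\big(E\phi(u'x_i)-\phi(u'x_i)\big)\le2E\sup_{\mathcal U}u'\sum_is_ix_i\le\big(8n\kappa\,d_1(\Lambda z)\big)^{1/2}\le np_0/2.$$

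By the bounded differences inequality, $\sum_i\phi(u'x_i)\ge np_0/4$ throughout $\mathcal U$, except with probability $e^{-np_0^2/8}$. On this event, dropping eight terms and applying Cauchy–Schwarz yields $u'G_J^{-1}u\ge np_0^2/64$.

If $u'\Sigma u=1$ and $u\notin\mathcal U$, then $u'G_J^{-1}u\ge T/\Lambda$. Also $G_J^{-1}\succeq TzI$. Thus $G_J^{-1}\succeq nM^{-C}(\Sigma+zI)$ on the event. Off the event, the variable in the lemma is at most $1+e^\Lambda$. Since $n\ge M^{C_0}$, this contributes at most one to its sixteenth moment. □

**Whitening.** For a given $z$, multiply all return vectors by $(\Sigma+zI)^{-1/2}$ and replace $G_J$ by $(\Sigma+zI)^{1/2}G_J(\Sigma+zI)^{1/2}$. This leaves $K$ unchanged and replaces $\Sigma$ by $\Sigma_z$. We use these coordinates until the end of Appendix C, writing $\Sigma$ for $\Sigma_z$. Then

$$\|\Sigma\|\le1,\qquad d_2\le d_1\le\Lambda d_1(\Lambda z)\lesssim n,\qquad\eta:=d_2^{1/2}/n\lesssim n^{-1/2}.$$

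We repeatedly apply (A.1) conditionally on some $G_J$, and then integrate powers of $\|G_J\|$ by Lemma A.1.

For a function $F$ of the blocks, let $F^{(k)}$ be its value when $\varepsilon_{[k]}$ is set to zero. Let $E_k$ integrate out block $k$. Put $\nabla_kF=F-F^{(k)}$ and $D_kF=F-E_kF$. For a set $\mathcal I$ of blocks, $\nabla_{\mathcal I}$ and $D_{\mathcal I}$ are the products of these operators. Since $D_{\mathcal I}=D_{\mathcal I}\nabla_{\mathcal I}$, we have $\|D_{\mathcal I}F\|_2\le\|\nabla_{\mathcal I}F\|_2$.

For $k\notin J$, let $G=G_{J\cup k}$ and $A=G-G_J$. The Woodbury formula and (A.1) give

$$0\preceq A\preceq G,\qquad A\preceq GS_kG,\qquad\big(E_k(\operatorname{tr}\Sigma A)^2\big)^{1/2}\lesssim\|G\|^2d_2.\tag{A.2}$$

**Lemma A.2** *Let $F=a_i'G_Ja_j$, where $i\ne j$ belong to $J$ and $|J|\le4$. For $k\notin J$, and for $\mathcal I$ disjoint from $J$ with $1\le|\mathcal I|\le3$,*

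$$\|F\|_4\lesssim\eta,\qquad\|\nabla_kF\|_4\lesssim\eta n^{-1/2},\qquad\|\nabla_{\mathcal I}F\|_2\lesssim\eta^2n^{-(|\mathcal I|-1)/2}.$$

**Proof of Lemma A.2.** By (A.1), it suffices to bound $|G_J|_\Sigma$, $|\nabla_kG_J|_\Sigma$ and $|\nabla_{\mathcal I}G_J|_\Sigma$. The first is at most $\|G_J\|d_2^{1/2}$. With $A$ as in (A.2), we have both $|A|_\Sigma^2\le\|G\|\operatorname{tr}\Sigma A$ and $|A|_\Sigma\le\operatorname{tr}\Sigma A$. These give the second claim and the case $|\mathcal I|=1$.

For $|\mathcal I|\in\{2,3\}$, condition on $G=G_{J\cup\mathcal I}$. Define $\Omega=G^{1/2}\Sigma G^{1/2}$, $X_k=Y_kG^{1/2}$, and

$$h=\sum_{k\in\mathcal I}\operatorname{tr}(X_k\Omega X_k'),\qquad\chi^2=\sum_{k\ne k'\in\mathcal I}\|X_kX_{k'}'\|_F^2.$$

By (A.1), $h^{1/2}$ and $\chi$ have conditional $L^4$ norms $\lesssim\|G\|d_2^{1/2}$. Also $\|\Omega\|\le\|G\|$.

For $\mathcal A\subset\mathcal I$, stack the $X_k$, $k\in\mathcal A$, into $X$, and let $H_{\mathcal A}=X'(I+XX')^{-1}X$. Woodbury's formula gives $|\nabla_{\mathcal I}G_J|_\Sigma=|H|_\Omega$, where $H=\sum_{\mathcal A\subset\mathcal I}(-1)^{|\mathcal A|}H_{\mathcal A}$. By Hölder's inequality it is enough to show

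$$|H|_\Omega\lesssim(\|\Omega\|h)^{1/2}\chi\quad(|\mathcal I|=2),\qquad|H|_\Omega\lesssim\|\Omega\|\chi^2\quad(|\mathcal I|=3).\tag{A.3}$$

We have $0\preceq H_{\mathcal A}\preceq I$, $H_{\mathcal A}\preceq X'X$ and $\operatorname{rank}H_{\mathcal A}\le3\ell$. Hence $|H_{\mathcal A}|_\Omega\le\min\{(\|\Omega\|h)^{1/2},(3\ell)^{1/2}\|\Omega\|\}$. This proves (A.3) when $\chi>1/2$.

Suppose $\chi\le1/2$. Stack $W_k=(I+X_kX_k')^{-1/2}X_k$, $k\in\mathcal A$, into $W$. Let $O$ have off-diagonal blocks $W_kW_{k'}'$ and zero diagonal blocks. Then

$$H_{\mathcal A}=W'(I+O)^{-1}W,\quad\|O\|_F\le\chi,\quad\|W\Omega^{1/2}\|^2\le3\|\Omega\|,\quad\|W\Omega^{1/2}\|_F^2\le h.$$

The matrix $W'W$ is a sum of terms involving one block, and $W'OW$ is a sum of terms involving two. The alternating sum cancels every term involving fewer than $|\mathcal I|$ blocks. We may therefore replace $H_{\mathcal A}$ in $H$ by $W'(-O)^{|\mathcal I|-1}(I+O)^{-1}W$. Since $\|(I+O)^{-1}\|\le2$, (A.3) follows. □

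For a square-integrable scalar or vector $F$, let $F=\sum_{\mathcal A}F_{\mathcal A}$ be its orthogonal Hoeffding decomposition over sets of blocks. Let $F^{\le m}$ and $F^{>m}$ collect the terms with $|\mathcal A|\le m$ and $|\mathcal A|>m$. Define

$$\mathcal E(F)=\sum_k\|D_kF\|_2^2=\sum_{\mathcal A}|\mathcal A|\,\|F_{\mathcal A}\|_2^2.$$

Equivalently, $2\mathcal E(F)$ is the sum over $k$ of the mean squared change in $F$ when block $k$ is resampled. We have $\|F^{>m}\|_2^2\le\mathcal E(F)/m$, and $\mathrm{Var}(F)\le\mathcal E(F)$ is the Efron–Stein inequality. The next lemma is a discrete form of the standard bounds for Skorokhod integrals.

**Lemma A.3** *Let $F=\sum_{|J|=j}u_J$, where $j\in\{1,2\}$ and $E_iu_J=0$ for all $i\in J$. Put $e_p=\sum_J\sum_{|\mathcal I|=p,\ \mathcal I\cap J=\emptyset}\|\nabla_{\mathcal I}u_J\|_2^2$. Then*

$$\|F^{\le m}\|_2^2\le m^je_0,\qquad\|F\|_2^2\le C\sum_{p\le j}e_p,\qquad\mathcal E(F)\le C\sum_{p\le j+1}e_p.$$

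**Proof of Lemma A.3.** The component $(u_J)_{\mathcal A}$ vanishes unless $J\subset\mathcal A$. So $\|F_{\mathcal A}\|_2^2\le|\mathcal A|^j\sum_J\|(u_J)_{\mathcal A}\|_2^2$, which gives the first bound. Replacing $\nabla_{\mathcal I}$ by $D_{\mathcal I}$ shows that

$$e_p\ge\sum_J\sum_{\mathcal A\supset J}\binom{|\mathcal A|-j}{p}\|(u_J)_{\mathcal A}\|_2^2.$$

The other bounds follow because $x^q\le C\sum_{p\le q}\binom{x-j}{p}$ for integers $x\ge j$ and $q\le3$. □

**Lemma A.4** *For each $z\in\mathcal Z$, we have $d_2\lesssim\sigma^2\lesssim d_2$ and*

$$\big\|2\|K\|_F^2/\sigma^2-1\big\|_2\lesssim n^{-1/4},\qquad E\operatorname{tr}K^4\lesssim\sigma^4(n^{-1/2}+r^{-1}).$$

**Proof of Lemma A.4.** Lemma A.2 gives $\sigma^2\lesssim n^2\eta^2=d_2$. The matrices $V_i=E[a_ia_i']$ satisfy $\omega_i\Sigma\preceq V_i\preceq\kappa\ell\Sigma$. Operator convexity of the inverse gives $EG_{ij}\succeq I/(\kappa T)$. Thus

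$$EK_{ij}^2\ge\omega_i\omega_j|EG_{ij}|_\Sigma^2\ge\omega_i\omega_jd_2/(\kappa T)^2.$$

Since $\sum_{i\ne j}\omega_i\omega_j\ge\omega(\omega-\ell)$ and $\omega\ge n/M$, we get $d_2\lesssim\sigma^2$.

Expand $\mathrm{Var}(\|K\|_F^2)$ and $E\operatorname{tr}K^4$ as sums over four indices. Terms with a repeated index contribute $\lesssim n^3\eta^4$. For distinct $i,j,k,k'$, replace every weight matrix by $G=G_{\{i,j,k,k'\}}$. By the $L^4$ bounds in Lemma A.2, this changes each term by $\lesssim\eta^4n^{-1/2}$.

In the variance, the resulting term is $\mathrm{Cov}(t_{ij},t_{kk'})$, where $t_{ij}=\operatorname{tr}(V_iGV_jG)$. Deleting one more block replaces $G$ by $G+A$ with $A\succeq0$, and changes $t_{ij}$ by $\lesssim\|G+A\|\operatorname{tr}\Sigma A$. Efron–Stein and (A.2) give $\mathrm{Var}(t_{ij})\lesssim\eta^4/n$. Hence $\mathrm{Var}(\|K\|_F^2)\lesssim d_2^2n^{-1/2}$.

In the trace, the resulting term is $E\operatorname{tr}(V_iGV_jGV_kGV_{k'}G)$. Hölder's inequality for Schatten norms bounds it by $\lesssim n^{-4}\operatorname{tr}\Sigma^4\le n^{-4}d_2^2/r$. □

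Define $U(z,s)=s'K(z)s/\sigma(z)$. For any block $k$,

$$U=U^{(k)}+\delta_k+2y_k,\qquad y_k=\frac{s_k}\sigma\sum_{j\ne k}s_jK_{kj},\qquad\delta_k=\frac1\sigma\sum_{i,j\ne k}s_is_j\nabla_kK_{ij}.\tag{A.4}$$

Flipping $s_k$ changes only the sign of $y_k$. Also $y_k=a_k'v_k$, where $v_k=s_k\sigma^{-1}\sum_{j\ne k}s_jG_{kj}a_j$ does not depend on block $k$.

**Lemma A.5** *Uniformly in $z\in\mathcal Z$, $s$ and $k$,*

$$\|U\|_2^2+\mathcal E(U^{(k)})\lesssim1,\qquad\|\delta_k\|_2\lesssim\eta,\qquad\mathcal E(y_k)+\|y_k\|_{8/3}^2\lesssim\frac1n,\qquad E|v_k|^2\lesssim\frac{d_1}{nd_2}.$$

*Moreover, $E[|Z(z,s)-U(z,s)|\wedge1]\lesssim n^{-1/4}$.*

**Proof of Lemma A.5.** Apply Lemma A.3 with the estimates of Lemmas A.2 and A.4. For $U$ and $U^{(k)}$ we have $e_p\lesssim1$, $p\le3$. For $\delta_k$ we have $e_p\lesssim\eta^2$, $p\le2$. For $y_k$ we have $e_p\lesssim1/n$, $p\le2$. Sets $\mathcal I$ containing $k$ add nothing new, since $\nabla_k\nabla_k=\nabla_k$ and $\nabla_kK_{kj}=K_{kj}$.

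For $v_k$, note that $E|G_{kj}a_j|^2\lesssim d_1/n^2$. By (A.2), $E|\nabla_iG_{kj}a_j|^2\lesssim E[\|A\|\operatorname{tr}\Sigma A]\lesssim d_2/n^3$. So $e_0+e_1\lesssim d_1/(nd_2)$.

Next let $\phi(x)=|x|^{2/3}x$. Since $E_jK_{kj}=0$, Hölder's inequality with exponents $4,2,4$ gives

$$E|y_k|^{8/3}=\sum_{j\ne k}\frac{s_ks_j}{\sigma}E\big[K_{kj}(\phi(y_k)-\phi(E_jy_k))\big]\le\frac C\sigma\sum_{j\ne k}\|K_{kj}\|_4\|D_jy_k\|_2\|y_k\|_{8/3}^{2/3}.$$

The left side is finite because $K_{kj}\in L^4$. By Cauchy–Schwarz, $\|y_k\|_{8/3}^2\lesssim n^{-1/2}\mathcal E(y_k)^{1/2}\lesssim1/n$.

Finally, let $x=2\|K\|_F^2/\sigma^2$. When $|x-1|\le1/2$, we have $|Z-U|\le|U||x-1|$. Lemma A.4, with the Cauchy–Schwarz and Chebyshev inequalities, gives the last claim. □

## B Proof of the Main Result

The key step is approximate invariance under sign changes, without symmetry of the residuals. Fix penalties $z_1,\dots,z_N\in\mathcal Z$ and sign vectors $s^1,\dots,s^N$. Put $\mathbf U(s)=(U(z_b,ss^b))_{b\le N}$, where sign vectors are multiplied coordinatewise.

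**Lemma B.1** *Let $\varphi\in C^3(\mathbb R^N)$ have second and third partial derivatives bounded by one. For every sign vector $s$,*

$$|E\varphi(\mathbf U(s))-E\varphi(\mathbf U(\mathbf 1))|\lesssim N^Cn^{-1/40}.$$

*If $\varphi$ is instead 1-Lipschitz, the same holds with $n^{-1/120}$ in place of $n^{-1/40}$.*

**Proof of Lemma B.1.** Within this proof, $\lesssim$ also absorbs powers of $N$. For the first claim, it suffices to show that flipping one coordinate $k$ costs $\lesssim n^{-41/40}$.

**Step 1: Taylor expansion.** Write (A.4) in vector form as $\mathbf U=\mathbf x+\boldsymbol\delta+2\mathbf y$, with $\mathbf x=\mathbf U^{(k)}$. Let $\varphi'$ and $\varphi''$ be the gradient and Hessian. Then

$$\varphi(\mathbf x+\boldsymbol\delta+2\mathbf y)-\varphi(\mathbf x+\boldsymbol\delta-2\mathbf y)=4\,\mathbf y\cdot\varphi'(\mathbf x)+4\,\mathbf y\cdot\varphi''(\mathbf x)\boldsymbol\delta+\mathrm{Rem},$$

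$$|\mathrm{Rem}|\lesssim(|\mathbf y|^2\wedge|\mathbf y|^3)+|\mathbf y|(|\boldsymbol\delta|\wedge|\boldsymbol\delta|^2)\le|\mathbf y|^{8/3}+|\mathbf y||\boldsymbol\delta|^{5/4}.$$

Lemma A.5 and Hölder's inequality give $E|\mathrm{Rem}|\lesssim n^{-9/8}$. The first-order term has mean zero, because $E_k\mathbf y=0$ and $\mathbf x$ is free of block $k$.

It remains to bound $E[h\,y\,\delta]$. Here $h$ is an entry of $\varphi''(\mathbf x)$, $y$ is an entry of $\mathbf y$ with penalty $z$, and $\delta$ is an entry of $\boldsymbol\delta$ with penalty $z'$. The variable $h$ is free of block $k$, satisfies $|h|\le1$, and is Lipschitz in $\mathbf x$. So $\mathcal E(h)\lesssim1$.

If $d_2(z')\le n^{9/10}$, then $|E[hy\delta]|\le\|y\|_2\|\delta\|_2\lesssim n^{-21/20}$, which is enough. Assume from now on that $d_2(z')>n^{9/10}$, and put $m=\lceil n^{1/5}\rceil$. In the coordinates whitened at $z$, write $hy=a_k'\zeta$ with $\zeta=hv_k$. We treat $\zeta^{>m}$ and $\zeta^{\le m}$ separately.

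**Step 2: High degrees.** Since $Ea_k=0$ and $\zeta$ is free of block $k$, we have $a_k'\zeta^{>m}=(hy)^{>m+1}$. Let $\tilde y$ be $y$ clipped to $[-\lambda n^{-1/2},\lambda n^{-1/2}]$, with $\lambda=m^{3/8}$. Lemma A.5 gives

$$\|y-\tilde y\|_2^2\lesssim\lambda^{-2/3}/n,\qquad\mathcal E(h\tilde y)\le2\mathcal E(y)+2\lambda^2\mathcal E(h)/n\lesssim\lambda^2/n.$$

Hence $\|(hy)^{>m+1}\|_2\lesssim n^{-1/2}(\lambda^{-1/3}+\lambda m^{-1/2})\lesssim n^{-1/2}m^{-1/8}$. As $\|\delta\|_2\lesssim n^{-1/2}$,

$$|E[a_k'\zeta^{>m}\delta]|\lesssim n^{-41/40}.$$

**Step 3: Low degrees.** Let $b=E_k[a_k\delta]$. Then $E[a_k'\zeta^{\le m}\delta]=E[\zeta'b^{\le m}]$, and

$$b=\sigma(z')^{-1}\sum_{i\ne j;\ i,j\ne k}\pm b_{ij},\qquad b_{ij}=E_k[a_k\nabla_kK_{ij}(z')],\qquad E_ib_{ij}=E_jb_{ij}=0.$$

Keep the leading vector $a_k$ whitened at $z$, and whiten the other quantities at $z'$. Then $\nabla_kK_{ij}(z')=-a_i'Aa_j$, where $G=G_{\{i,j,k\}}$ and $A=G-G_{ij}$. Condition on the blocks outside $\{i,j,k\}$, and let a star denote an independent copy of block $k$. Applying (A.1) to each coordinate of $b_{ij}$ gives

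$$E_iE_j|b_{ij}|^2\lesssim\sum_p\big|E_k[a_{k,p}A]\big|_\Sigma^2=E_kE_k^*\big[a_k'a_k^*\,\operatorname{tr}(\Sigma A\Sigma A^*)\big].$$

By (A.2), $0\le\operatorname{tr}(\Sigma A\Sigma A^*)\le\|Y_kG\Sigma GY_k^{*\prime}\|_F^2$. By (A.1), this upper bound has conditional $L^2$ norm $\lesssim\|G\|^4d_2(z')$, and $\|a_k'a_k^*\|_2\lesssim d_2(z)^{1/2}$. Therefore

$$E|b_{ij}|^2\lesssim d_2(z)^{1/2}d_2(z')/n^4.$$

Lemma A.3 now gives $E|b^{\le m}|^2\lesssim m^2d_2(z)^{1/2}/n^2$. Together with the bound on $v_k$, this yields

$$|E[\zeta'b^{\le m}]|\lesssim\frac mn\left(\frac{d_1(z)}{n\,d_2(z)^{1/2}}\right)^{1/2}.\tag{B.1}$$

**Step 4: Comparing the penalties.** We claim that $d_1(z)/d_2(z)^{1/2}\lesssim n/d_2(z')^{1/2}$. For $z\le z'$, this follows from $d_1(z)\lesssim n$ and $d_2(z)\ge d_2(z')$.

For $z>z'$, let $\lambda_p$ be the eigenvalues of the original $\Sigma$. Put $x_p=\lambda_p/(\lambda_p+z')$ and $t_p=(\lambda_p+z')/(\lambda_p+z)$. Both increase with $\lambda_p$. Chebyshev's sum inequality and Cauchy–Schwarz give

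$$\frac{d_1(z)}{d_1(z')}=\frac{\sum x_pt_p}{\sum x_p}\le\frac{\sum x_p^2t_p}{\sum x_p^2}\le\left(\frac{d_2(z)}{d_2(z')}\right)^{1/2},$$

and the claim follows from $d_1(z')\lesssim n$. Thus (B.1) is $\lesssim mn^{-1}d_2(z')^{-1/4}\lesssim n^{-41/40}$. This proves the first assertion.

For Lipschitz $\varphi$, convolve with $N(0,t^2I)$, $t\le1$. This changes $\varphi$ by at most $tN^{1/2}$ and makes its second and third partial derivatives $O(t^{-2})$. Take $t=n^{-1/120}$. □

**Lemma B.2** *Let $s$ be a uniform sign vector independent of the data. Put $\varrho(t)=\sup_x\mathrm{Prob}(|Z^*(s)-x|\le t\mid\text{data})$. Then*

$$E\varrho(t)\lesssim t^{1/2}+n^{-1/32},\qquad\sup_x|\mathrm{Prob}(Z(z,s)\le x)-\Phi(x)|\lesssim n^{-1/32}+r(z)^{-1/4}.$$

**Proof of Lemma B.2.** Consider $F(x)=\sum_{i<j}c_{ij}x_ix_j$, with symmetric coefficients, $\sum_{i<j}c_{ij}^2=1$ and $\max_i\sum_{j\ne i}c_{ij}^2\le\iota$. We use two published facts.

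- The distribution functions of $F$ at independent signs and at independent standard normals differ by at most $C\iota^{1/16}$ (Mossel, O'Donnell and Oleszkiewicz, 2010, Theorem 2.1).
- At standard normals, $F$ lies in any interval of length $2t$ with probability at most $Ct^{1/2}$ (Carbery and Wright, 2001).

Given the data, $Z(z,\cdot)$ has this form, with $\iota=2\max_i\sum_jK_{ij}^2/\|K\|_F^2$. By Lemma A.4, $\|K\|_F^2\ge\sigma^2/4$ except with probability $\lesssim n^{-1/2}$. By Lemma A.2, $E\max_i(\sum_jK_{ij}^2)^2\lesssim n^3\eta^4\lesssim\sigma^4/n$. So passing to normal variables has expected cost $\lesssim n^{-1/32}$. A union bound over $\mathcal Z$ proves the first claim.

At normal variables, diagonalize $K$. The Berry–Esseen theorem bounds the distance to $\Phi$ by $C\|K\|/\|K\|_F$. Since $\|K\|^4\le\operatorname{tr}K^4$, Lemma A.4 gives the second claim. □

**Proof of Theorem 3.** Let $\vartheta(x)=\min\{1,\max\{0,x\}\}$.

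(ii) Apply Lemma B.1 and the last claim of Lemma A.5 to the ramp functions $\vartheta((\cdot-x)/t)$, and average over uniform $s$. Their expectations at $Z(z,\mathbf 1)$ and $Z(z,s)$ differ by $\lesssim n^{-1/120}/t$. By Lemma B.2, the distance in (ii) is $\lesssim n^{-1/120}/t+t+n^{-1/32}+r^{-1/4}$. Take $t=n^{-1/240}$.

(i) Let $s^0,\dots,s^N$ be independent uniform sign vectors. Put $U^*(s)=\max_zU(z,s)$ and

$$p(s)=2^{-n}\#\{s':Z^*(s')\ge Z^*(s)\},\qquad p_N(s)=\frac1N\sum_{b=1}^N\vartheta\big(N(U^*(s^b)-U^*(s))\big).$$

Thus $\hat p=p(\mathbf 1)$. For both $s=\mathbf 1$ and $s=s^0$,

$$E|p_N(s)-p(s)|\lesssim Nn^{-1/4}+E\varrho(1/N)+N^{-1/2}.\tag{B.2}$$

The first term comes from replacing $U^*$ by $Z^*$, the second from replacing $\vartheta$ by an indicator, and the third from averaging $N$ conditionally independent indicators.

Given the signs, $p_N(\mathbf 1)$ is a $2N$-Lipschitz function of the $(N+1)|\mathcal Z|$ variables $U(z,\mathbf 1)$ and $U(z,s^b)$. Multiplying every sign vector by $s^0$ produces a variable with the law of $p_N(s^0)$, because $(s^0,s^0s^1,\dots,s^0s^N)$ is again uniform. By Lemmas B.1 and B.2 and (B.2), the Wasserstein distance between $\hat p$ and $p(s^0)$ is $\lesssim N^{-1/2}+N^Cn^{-1/120}$.

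Given the data, $\mathrm{Prob}(p(s^0)\le a)$ lies in $[a-\varrho(0),a]$. The same Wasserstein bound therefore holds between $\hat p$ and the uniform law on $[0,1]$. Choose $N$ to be a sufficiently small power of $n$. The Kolmogorov distance to the uniform law is at most the square root of twice the Wasserstein distance, and (i) follows. □

## C Power Under Alternatives

**Proof of Theorem 5.** In whitened coordinates, $|\alpha|^2=\nu d_2^{1/2}/n$ and $\|\Sigma\|=(d_2/r)^{1/2}$. Write $a_i=\omega_i\alpha+a_i^0$. The weight matrices do not depend on $\alpha$, so for $i\ne j$,

$$K_{ij}-K_{ij}^0=\omega_j\alpha'G_{ij}a_i^0+\omega_i\alpha'G_{ij}a_j^0+\omega_i\omega_j\alpha'G_{ij}\alpha.$$

For $A$ as in (A.2), (A.1) gives $\|\alpha'A\alpha\|_2\lesssim|\alpha|^2/n^2$. Also $\alpha'A\Sigma A\alpha\le\|\Sigma\|\|G\|\alpha'A\alpha$. Hence, for $k\notin\{i,j\}$,

$$\|\alpha'G_{ij}a_i^0\|_2^2\lesssim\|\Sigma\||\alpha|^2/n^2,\qquad\|\nabla_k\,\alpha'G_{ij}a_i^0\|_2^2\lesssim\|\Sigma\||\alpha|^2/n^3.$$

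For each $j$, Lemma A.3 gives $\|\sum_{i\ne j}\alpha'G_{ij}a_i^0\|_2^2\lesssim\|\Sigma\||\alpha|^2/n$. The bound on $\alpha'A\alpha$ and Efron–Stein give

$$\|\alpha'G_J\alpha-E[\alpha'G_\emptyset\alpha]\|_2\lesssim|\alpha|^2n^{-3/2}\qquad(|J|\le2).\tag{C.1}$$

Let $U^0=\mathbf 1'K^0\mathbf 1/\sigma$. Summing these estimates and using Lemma A.4, we obtain

$$\big\|\mathbf 1'K\mathbf 1/\sigma-U^0-\mu\big\|_2\lesssim\nu^{1/2}r^{-1/4}+\nu n^{-1/2},\tag{C.2}$$

$$\big\|\sqrt2\|K\|_F/\sigma-1\big\|_2\lesssim n^{-1/4}+(\nu/n)^{1/2}+\nu/n.\tag{C.3}$$

Lemma A.1 and $EG_\emptyset\succeq I/(\kappa T)$ also give $\nu\lesssim\mu\lesssim\nu$.

(i) Let $Z^0$ be the statistic at $\alpha=0$. If $\nu\le M$, then (C.2), (C.3) and Lemma A.5 give $E[|Z-Z^0-\mu|\wedge1]\lesssim n^{-1/4}+r^{-1/4}$. Apply Markov's inequality at threshold $n^{-1/8}+r^{-1/8}$, followed by Theorem 3(ii).

(ii) Let $z$ maximize $\nu$, and put $t=\nu\wedge n$. We may assume $t\ge1$. By (C.2) and Chebyshev's inequality, $\mathbf 1'K\mathbf 1\ge\sigma\mu/2$ except with probability $\lesssim1/t$. Under uniform signs, each $Z(z',s)$ has conditional second moment at most one. On the event just described, therefore,

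$$\hat p\le|\mathcal Z|/Z(z)^2\lesssim\|K\|_F^2/(\sigma^2\nu^2).$$

By (C.3), the right side has mean $\lesssim t^{-2}$. □

## D Comparison with the CKMS Statistic

We return to the original coordinates and fix $z$. Constants in $O(\cdot)$ may depend on $z$ and the model, but not on $\ell$. Let $\varepsilon$ be the $T\times P$ residual matrix, and define

$$Q=(I+\varepsilon\varepsilon'/(Tz))^{-1},\qquad\mathcal G=(TzI+\varepsilon'\varepsilon)^{-1}.$$

The matrices $T\hat\Sigma$ and $\varepsilon'\varepsilon$ differ by rank at most $L+1$. The definition of $\hat\xi$ and its derivative therefore give

$$\frac{\operatorname{tr}Q}T=\frac1{1+\hat\xi}+o(T^{-1/2}),\qquad\frac{\operatorname{tr}Q^2}T-\Big(\frac{\operatorname{tr}Q}T\Big)^2=\frac{\hat\Delta}{2(1+\hat\xi)^4}+o(1).\tag{D.1}$$

Let $\psi$ be the normalized residual from regressing $\mathbf 1_T$ on the factors. Then $\psi'\mathbf 1_T=(T/(1+\hat\theta^2))^{1/2}$, and $v=T^{1/2}\psi$ has bounded entries. Extend $\psi$ to an orthonormal basis $\Psi$ of the span of the constant and the factors. Put $\mathcal M=T^{-1}\Psi'\varepsilon(zI+\hat\Sigma)^{-1}\varepsilon'\Psi$. When $\alpha=0$, Woodbury's formula gives

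$$\mathcal M_{11}=\hat W,\qquad\Psi'Q\Psi=(I+\mathcal M)^{-1}.\tag{D.2}$$

Identities (D.1) and (D.2) do not use the distribution of the residuals.

**Proof of Proposition 2.** We have $\mathrm{Cov}(\varepsilon_t)=I$ and $\|u'\varepsilon_t\|_4^2\le(1+\sqrt6)|u|^2$. Independence over time gives Assumption 1 with $\kappa=4$.

Let $Q^\circ$ be $Q$ computed without the first asset, and let $x=(x_t)$. Then

$$\psi'Q\psi=\psi'Q^\circ\psi-\frac{(\psi'Q^\circ x)^2}{Tz+x'Q^\circ x}.$$

Given $x$, the matrix $Q^\circ$ is block diagonal. It is the identity on dates with $x_t=-1$. On the other dates it is a rotation-invariant contraction, whose normalized trace tends to some $q_+\in(0,1)$ by the Marčenko–Pastur theorem. Its bilinear forms in bounded vectors therefore differ from those of $q_+I$ by $o_P(1)$.

By the law of large numbers for $x$, both $\psi'Q^\circ\psi$ and $T^{-1}\operatorname{tr}Q$ tend to $(1+q_+)/2$, while

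$$T^{-1/2}\psi'Q^\circ x=\frac{q_+-1}{2(1+\hat\theta^2)^{1/2}}+o_P(1).$$

Since $x'Q^\circ x\le T$, the difference $T^{-1}\operatorname{tr}Q-\psi'Q\psi$ exceeds a positive constant with probability tending to one. By (D.2), $1+\hat W\ge1/\psi'Q\psi$, so (D.1) shows that the same is true of $\hat W-\hat\xi$. Finally, about half the eigenvalues of $Q$ equal one and the rest average about $q_+$. By (D.1), $\hat\Delta$ is positive and bounded with probability tending to one. □

**Proof of Theorem 4.** In the benchmark model, Assumptions 1 and 2 hold with $\kappa^2=\max\{3,Eu_{1,1}^4\}$ and $\Lambda=O(\ell)$. So $M=T^{o(1)}$. Also $\beta(g)=0$ and $r(z)$ is of order $T$.

**Step 1: Trace limits.** For dates $s\ne t$, let $G$ be $\mathcal G$ with these dates deleted. Let $\Gamma=(\varepsilon_s,\varepsilon_t)'G(\varepsilon_s,\varepsilon_t)$. The corresponding $2\times2$ submatrix of $Q$ is $(I+\Gamma)^{-1}$. Since $\|G\|\le1/(Tz)$ and the shocks are i.i.d.,

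$$\|\Gamma_{tt}-\operatorname{tr}\Sigma\mathcal G\|_2=O(T^{-1/2}),\qquad\|\Gamma_{st}\|_4=O(T^{-1/2}).$$

Thus $Q_{tt}-(1+\operatorname{tr}\Sigma\mathcal G)^{-1}\to0$ in $L^1$. Averaging over $t$ and using (D.1) gives $\Gamma_{tt}\to\xi$ in probability.

Next, $Q_{st}=-\Gamma_{st}/\det(I+\Gamma)$, where the determinant is at least one and tends to $(1+\xi)^2$. Also $T^{-1}E\operatorname{tr}Q^2=EQ_{tt}^2+(T-1)EQ_{st}^2$, and $T\Gamma_{st}^2$ is uniformly integrable. So (D.1) implies $TE|G|_\Sigma^2=TE\Gamma_{st}^2\to\Delta/2$.

Deleting one date changes $T|\mathcal G|_\Sigma^2$ by $O(1/T)$, so its variance vanishes by Efron–Stein. By (4), $G_{ij}-\mathcal G$ has rank $o(T)$, and its norm is at most $1/(Tz)$. Consequently, uniformly in the indices,

$$T\operatorname{tr}(G_{ij}\Sigma G\Sigma)\to\Delta/2\ \text{ in }L^1,\qquad\sigma^2=(1+o(1))\,\omega^2\Delta/T.\tag{D.3}$$

**Step 2: Linearizing $\hat Z$.** The main theorem of Li, Aue and Paul (2020), restated as Theorem D.1 in CKMS, applies to the test that all $L+1$ coefficient vectors in the regression of $\varepsilon$ vanish. It states that an orthogonal conjugate of $T^{1/2}(\mathcal M-\hat\xi I)/\hat\Delta^{1/2}$ converges in law to a symmetric Gaussian matrix. In particular, $\mathcal M-\hat\xi I=O_P(T^{-1/2})$. Expanding (D.2) gives

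$$\psi'Q\psi=(1+\hat\xi)^{-1}-(1+\hat\xi)^{-2}(\hat W-\hat\xi)+O_P(1/T).$$

Let $\mathcal G_t$ omit date $t$. Then $\operatorname{tr}Q$ depends on $\varepsilon_t$ only through $-Tz\,\varepsilon_t'\mathcal G_t^2\varepsilon_t/(1+\varepsilon_t'\mathcal G_t\varepsilon_t)$. Since $Tz\,\mathcal G_t^2\preceq\mathcal G_t$, this is a Lipschitz function of two quadratic forms with conditional variance $O(1/T)$. Efron–Stein gives $\mathrm{Var}(\operatorname{tr}Q)=O(1)$. With $\tau=\Delta^{1/2}(1+\xi)^{-2}$, it follows that

$$V:=T^{-1/2}(E\operatorname{tr}Q-v'Qv)=\tau\hat Z+o_P(1).\tag{D.4}$$

**Step 3: A covariance identity.** Let $\varphi$ be bounded with three bounded derivatives. Take dates $s,t$ in distinct blocks $i,j$, and put $k_{st}=\varepsilon_s'G_{ij}\varepsilon_t$. We show that, uniformly in $s$ and $t$,

$$T^{3/2}E[k_{st}\varphi(V)]=v_sv_t\,\Delta(1+\xi)^{-2}E\varphi'(V)+o(1).\tag{D.5}$$

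We have $v'Qv=\min_w\{|v-\varepsilon w|^2+Tz|w|^2\}$. Let $w_0$ be the minimizer when dates $s,t$ are omitted, so that $|w_0|^2\le1/z$. Put $\rho_s=v_s-\varepsilon_s'w_0$ and $\rho=(\rho_s,\rho_t)'$. Completing the square gives

$$V=V_0-T^{-1/2}\rho'(I+\Gamma)^{-1}\rho,$$

where $V_0$ is free of both dates.

Put $A_s=\rho_s^2/(1+\Gamma_{ss})$. The difference $\rho'(I+\Gamma)^{-1}\rho-A_s-A_t$ is at most $|\Gamma_{st}||\rho|^2$ in absolute value. It equals $-2(1+\xi)^{-2}\Gamma_{st}\rho_s\rho_t+o_P(T^{-1/2})$. Taylor's formula therefore gives

$$\varphi(V)=\varphi(V_0-T^{-1/2}A_s)+\varphi(V_0-T^{-1/2}A_t)-\varphi(V_0)+X/T,$$

$$X=\varphi''(V_0)A_sA_t+2(1+\xi)^{-2}\varphi'(V_0)\,T^{1/2}\Gamma_{st}\rho_s\rho_t+o_P(1).$$

Each of the first three terms of $\varphi(V)$ omits $\varepsilon_s$ or $\varepsilon_t$, and is thus orthogonal to $k_{st}$.

Both $X$ and its displayed terms are bounded by a constant times $\rho_s^2\rho_t^2+T^{1/2}|\Gamma_{st}||\rho|^2$. We check that this envelope, multiplied by $T^{1/2}|k_{st}|$, is uniformly integrable. The first product is bounded in $L^{4/3}$. Given everything except $\varepsilon_t$, the variable $T|k_{st}\Gamma_{st}|\rho_s^2$ has $L^2$ norm $O(\rho_s^2|\varepsilon_s|^2/T)$. This norm is uniformly integrable, because $\rho_s^2$ is bounded in $L^2$ and $|\varepsilon_s|^2/T$ converges to a constant in $L^2$. The term with $\rho_t^2$ is symmetric. We may therefore drop the $o_P(1)$ term.

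Now condition on all dates other than $s,t$. The vectors $E[\varepsilon_sA_s]$ and $E[\varepsilon_tA_t]$ have bounded norm, so $T^{1/2}E[k_{st}A_sA_t]=O(T^{-1/2})$. For the remaining term,

$$E[k_{st}\Gamma_{st}\rho_s\rho_t]=\operatorname{tr}(G_{ij}N_tGN_s),\qquad N_s=v_s\Sigma-E[u_{1,1}^3]\,\Sigma^{1/2}\operatorname{diag}(\Sigma^{1/2}w_0)\Sigma^{1/2}.$$

The second part of $N_s$ has bounded Frobenius norm, and contributes $O(T^{-3/2})$ to the trace. Now (D.3) proves (D.5). The argument applies along any sequence of pairs $(s,t)$, which gives uniformity.

**Step 4: Conclusion.** Concatenate the $q_i$ into $q\in\mathbb R^T$, with zeros on discarded dates. Then $\mathbf 1'K\mathbf 1$ is the sum of $q_sq_tk_{st}$ over dates in distinct blocks. We have $\sum_t|q_t|\le T$. Since $q$ is orthogonal to the factors, $q'v=\omega(1+\hat\theta^2)^{1/2}$. Pairs within a block contribute $O(n\ell^2)=o(T^2)$ to $(q'v)^2$. By (4), (D.3) and (D.5), the variable $U=U(z,\mathbf 1)$ satisfies

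$$E[U\varphi(V)]=\tau E\varphi'(V)+o(1).$$

Lemma B.1, applied to $x^2/2$ and averaged over signs, gives $EU^2\to1$. So $U$ is uniformly integrable. By Theorems 1 and 3, Lemma A.5 and (D.4), any subsequential limit $(X_1,X_2)$ of $(U,\hat Z)$ has standard normal marginals. It also satisfies $E[X_1\varphi(X_2)]=E\varphi'(X_2)$.

Take $\varphi(x)=\sin(ax)/a$ and let $a\to0$. Then $E[X_1X_2]=1$, so $X_1=X_2$. Thus $U-\hat Z\to0$ in probability, and Lemma A.5 lets us replace $U$ by $Z(z)$. □

**Proof of Corollary 6.** The matrix $TG_\emptyset-(zI+\hat\Sigma)^{-1}$ is independent of $\alpha$, has norm at most $1/z$, and has rank $o(T)$. Since $\|\Omega_\alpha\|$ is bounded, its quadratic form in $T^{1/4}\alpha$ tends to zero in $L^1$. By (C.1), (D.3), (4) and (5),

$$\mu(z)=\frac\omega T\,\frac{T^{1/2}\alpha'(zI+\hat\Sigma)^{-1}\alpha}{\Delta^{1/2}}+o_P(1)\to\frac{\mathcal H}{\Delta^{1/2}}.$$

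Moreover, $\nu(z)=O_P(1)$ and $M\to\infty$. Apply Theorem 5(i) conditionally on $\alpha$. □
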